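# Optimistic Reinforcement Learning: the Exact Instance-Dependent Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance of optimistic algorithms on a given episodic MDP has so far been described by upper bounds built from various sub-optimality gaps, and by lower bounds for special instances. We determine it exactly, on every tabular MDP, for untruncated Hoeffding bonuses. The expected sample complexity of BPI-UCRL divided by $\log(1/\delta)$ converges to a hitting time of a deterministic flow. The regret of anytime UCBVI divided by $\log T$ converges to the value of a convex program, whose solution we call the *equilibrium gaps*. The same program gives nearly matching finite-time bounds for the unmodified BPI-UCRL. These show that no sampling rule with the same stopping rule is faster by more than a factor $\widetilde O(\sqrt{SA})$, up to a lower-order term. We prove that this factor is attained, which confirms a conjecture of Tirinzoni et al. (2022). The main new tool is a non-expansion property: two noiseless runs of optimism never move apart.

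## 1 Introduction

Consider an episodic Markov decision process (MDP) $\mathcal M$ with $S\ge2$ states, $A\ge 2$ actions, horizon $H$ and a fixed initial state. We write $x=(s,a,h)$ for a state-action-stage triplet and $\mathcal X$ for the set of triplets that some policy can reach. Playing $x$ produces a reward in $[0,1]$ with mean $r_x$ and a next state with law $P_x$.

For a deterministic Markov policy $\pi$, let $p^\pi_x$ be the probability of visiting $x$. Its value is $V^\pi=\langle p^\pi,r\rangle$, and its gap is $\Delta(\pi)=V^\star-V^\pi$, where $V^\star=\max_\pi V^\pi$. The value gaps $\Delta_x=V_h^\star(s)-Q^\star_h(s,a)$ satisfy $\Delta(\pi)=\langle p^\pi,\Delta\rangle$.

A *sampling rule* chooses the policy $\pi^t$ of episode $t$ from past observations. Its regret is $\mathcal R_T=\sum_{t\le T}\Delta(\pi^t)$. An $(\varepsilon,\delta)$-PAC algorithm also stops at a time $\tau$, its sample complexity, and returns a policy whose gap is at most $\varepsilon$ with probability at least $1-\delta$.

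Optimistic sampling rules act greedily on upper confidence bounds. Their regret has been bounded with increasingly refined gaps (Simchowitz and Jamieson, 2019; Dann et al., 2021; Tirinzoni et al., 2021; Chen et al., 2025). For PAC identification, Wagenmaker et al. (2022) showed that low-regret rules can be sub-optimal. Later work on instance-optimality therefore turned to experimental design and posterior sampling (Wagenmaker and Jamieson, 2022; Al-Marjani et al., 2023; Narang et al., 2024; Kone and Jamieson, 2026).

Tirinzoni et al. (2022) asked which instance-dependent complexity optimism does achieve. For BPI-UCRL (Kaufmann et al., 2021), they proved a bound with leading term

$$
H^4\sum_{x\in\mathcal X}\frac{\log(1/\delta)}{p_x^{\min}\max\{\widetilde\Delta_x,\varepsilon\}^2}.\tag{1}
$$

Here $p^{\min}_x$ is the smallest positive value of $p_x^\pi$. The *conditional return gap* $\widetilde\Delta_x$ is the minimum, over policies $\pi$ that can visit $x$, of the largest value of $V_h^\star(s)-V_h^\pi(s)$ at a state and stage that $\pi$ can visit. They conjectured that the dependence on $p^{\min}_x$ cannot be improved in the worst case. To our knowledge, an exact description of tabular optimism on all instances is available only for bandits (Kalvit and Zeevi, 2021; Khamaru and Zhang, 2024; Han et al., 2024).

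**Contributions.** Our first contribution is such a description for MDPs. With untruncated bonuses, the visit counts of optimism obey a law of large numbers. This gives the exact leading constant of the sample complexity (Theorem 2) and of the regret (Theorem 8), with no assumption on gaps, reachability or uniqueness of the optimal policy.

Our second contribution is to identify what optimism optimizes. In finite time, BPI-UCRL nearly minimizes $\mathcal R_\tau+\varepsilon\tau$ among all sampling rules that share its stopping rule (Theorem 3). For $\tau$ alone, its loss is at most about $\sqrt{SA}$. This loss can appear when some gaps are merely *increased* by a constant factor (Theorem 4), so no choice of the usual gaps can make a formula like (1) tight.

## 2 The Optimistic Algorithms

Let $n_x^t$ be the number of visits to $x$ in $t$ episodes, and let $\bar n^t=\sum_{j\le t}p^{\pi^j}$. Let $\widehat r^t_x$ and $\widehat P_x^t$ be the empirical estimates, both set to zero when $n_x^t=0$. Put $c_x=H-h+1$, $\ell=\log(3SAH/\delta)$, and

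$$
\beta(n)=\Big(\sqrt{\beta^r(n)}+\sqrt{2\beta^p(n)}\Big)^2,
$$

where $\beta^r(n)=\frac12(\ell+\log(e(1+n)))$ and $\beta^p(n)=\ell+(S-1)\log(e(1+\frac n{S-1}))$.

**BPI-UCRL**, in the form studied by Tirinzoni et al. (2022), uses the bonus $b_x^t=c_x\min\{1,\sqrt{\beta(n^t_x)/(n_x^t\vee1)}\}$ and the recursions

$$
\overline Q^t_x=\min\big\{c_x,\ \widehat r^t_x+b^t_x+\widehat P^t_x\overline V^t_{h+1}\big\},\qquad
\underline Q^t_x=\max\big\{0,\ \widehat r^t_x-b^t_x+\widehat P^t_x\underline V^t_{h+1}\big\}.
$$

The functions $\overline V_h^t,\underline V^t_h$ are the maxima over actions and vanish at stage $H+1$. We write $\overline V^t,\underline V^t$ for their values at the initial state.

- The **sampling rule** plays a policy $\pi^{t+1}$ that is greedy for $\overline Q^t$, with ties broken arbitrarily.
- The **stopping rule** is $\tau=\inf\{t:\overline V^t-\underline V^t\le\varepsilon\}$.
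- The **recommendation** is greedy for $\underline Q^\tau$.

**Untruncated BPI-UCRL** omits the truncations at $1$, $c_x$ and $0$. **Anytime UCBVI** is the untruncated sampling rule with $\beta(n^t_x)$ replaced by $\gamma_t=\alpha\log(t+2)$, for a constant $\alpha>0$. It is a version of the Hoeffding algorithm of Azar et al. (2017).

Without truncation, $\overline V^t$ and $\underline V^t$ are the maxima over $\pi$ of

$$
\overline V^{t,\pi}=\langle\widehat p^{\,t,\pi},\widehat r^t+b^t\rangle,\qquad \underline V^{t,\pi}=\langle\widehat p^{\,t,\pi},\widehat r^t-b^t\rangle,
$$

where $\widehat p^{\,t,\pi}$ is the visitation vector under $\widehat P^t$. The Bellman equations give

$$
\langle\widehat p^{\,t,\pi},\widehat r^t\rangle-V^\pi=\langle\widehat p^{\,t,\pi},e^{t,\pi}\rangle,\qquad e_x^{t,\pi}=\widehat r_x^t-r_x+(\widehat P_x^t-P_x)V^\pi_{h+1}.\tag{2}
$$

On the confidence event recalled in Section 3.2, $|e^{t,\pi}_x|\le b^t_x$ for all $t,\pi,x$. Hence $\underline V^{t,\pi}\le V^\pi\le\overline V^{t,\pi}$, and untruncated BPI-UCRL is also $(\varepsilon,\delta)$-PAC.

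## 3 An Exact Analysis of BPI-UCRL

We need two objects, a convex program and a flow.

Let $\Omega$ be the convex hull of the vectors $p^\pi$. An *allocation* is a vector $n=u\rho$ with $u\ge0$ and $\rho\in\Omega$, and its mass is $|n|=u$. Equivalently, it is a nonnegative vector for which inflow equals outflow at every state after the first stage. Let $\mathcal X_\lambda=\mathcal X$ for $\lambda>0$, and let $\mathcal X_0\subset\mathcal X$ consist of the triplets that no optimal policy visits. Define

$$
W_\lambda(n)=\sum_{x\in\mathcal X_\lambda}c_x\sqrt{n_x},\qquad L_\lambda(n)=\langle\Delta,n\rangle+\lambda|n|.
$$

We write $W$ for $W_\lambda$ when $\lambda>0$. Note that $L_\lambda(\bar n^T)=\mathcal R_T+\lambda T$.

Call $g\in(0,\infty)^{\mathcal X_\lambda}$ *$\lambda$-admissible* if

$$
\sum_{x\in\mathcal X_\lambda}p_x^\pi g_x\le\Delta(\pi)+\lambda\qquad\text{for every policy }\pi,\tag{3}
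$$

and set

$$
\mathcal K(\lambda)=\min\Big\{\sum_{x\in\mathcal X_\lambda}\frac{c_x^2}{g_x}\ :\ g\text{ is $\lambda$-admissible}\Big\}.
$$

The *equilibrium gaps* $g^\lambda$ are the minimizer. The idea of spreading a policy's gap along its trajectory is due to Dann et al. (2021). The program above selects the best spreading. Its dual, given next, is analogous to the traffic equilibrium potential of Beckmann et al. (1956).

**Proposition 1.** *Let $\lambda\ge0$.*

1. *The minimizer $g^\lambda$ exists, is unique, and satisfies every constraint (3) with equality.*
2. *$\mathcal K(\lambda)=\max_n\{2W_\lambda(n)-L_\lambda(n)\}$ over allocations. Every maximizer agrees on $\mathcal X_\lambda$ with $n_x^\lambda=(c_x/g_x^\lambda)^2$. Every allocation satisfies $W_\lambda(n)^2\le\mathcal K(\lambda)L_\lambda(n)$.*
3. *The vector $(\widetilde\Delta_x+\lambda)/H$ is $\lambda$-admissible. So is $\Delta_x+\lambda/H$ if $\lambda>0$.*

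*Proof.* Restrictions of allocations to $\mathcal X_\lambda$ form a finitely generated cone. On it, $L_\lambda$ is well defined, linear, and positive away from zero. For $\lambda=0$, this holds because $\Delta_x=0$ outside $\mathcal X_0$ and only sub-optimal policies visit $\mathcal X_0$. Thus the strictly concave function $2W_\lambda-L_\lambda$ has a unique maximizer $n$ on this cone. It is positive, since the square root has infinite slope at zero.

Put $g_x=c_x/\sqrt{n_x}$. Differentiating in the direction $p^\pi$ gives (3). Differentiating along the ray through $n$ gives $L_\lambda(n)=W_\lambda(n)=\sum_xc_x^2/g_x$, which is therefore the maximum value. For any allocation $n'$ and any admissible $g'$,

$$
2W_\lambda(n')-L_\lambda(n')\le\sum_x\big(2c_x\sqrt{n'_x}-n'_xg'_x\big)\le\sum_x c_x^2/g'_x .
$$

So $g$ is a minimizer, and it is unique by strict convexity. Optimizing over positive multiples of $n'$ gives the last claim of part 2.

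After adding optimal policies if $\lambda=0$, we may take $n$ positive on all of $\mathcal X$. It is then generated by a randomized Markov policy with full support, so it is a positive combination of all the $p^\pi$. Since $\sum_{x\in\mathcal X_\lambda}n_xg_x=L_\lambda(n)$, every constraint is tight.

For part 3, take a trajectory $x_1,\dots,x_H$ of positive probability. Consider the policy that plays these actions at these states and stages, and is greedy for $Q^\star$ elsewhere. It can visit each $x_h$, and it loses at most $\sum_i\Delta_{x_i}$ from any state. Hence $\widetilde\Delta_{x_h}\le\sum_i\Delta_{x_i}$. Taking expectations under $\pi$ and summing over $h$ gives $\langle p^\pi,\widetilde\Delta\rangle\le H\Delta(\pi)$. The claim for value gaps is immediate. ∎

Now let $\varphi(m)_x=c_x/\sqrt{m_x}$. An *optimistic flow* is a Lipschitz curve $m:[0,\infty)\to\mathbb R^{\mathcal X}$, with $m(0)=0$ and all coordinates positive for $u>0$, such that

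$$
\dot m(u)\in\arg\max_{\rho\in\Omega}\ \langle\rho,\ r+\varphi(m(u))\rangle\qquad\text{for almost every }u.\tag{4}
$$

Its *width* is

$$
w(u)=\max_\pi\langle p^\pi,r+\varphi(m(u))\rangle-\max_\pi\langle p^\pi,r-\varphi(m(u))\rangle .
$$

**Theorem 2.** *Every MDP has exactly one optimistic flow $m$. For every $\varepsilon>0$, the equation $w(u)=\varepsilon$ has exactly one solution $\mathcal C=\mathcal C(\mathcal M,\varepsilon)$. Let $\beta_\delta=\frac92\log(1/\delta)$. As $\delta\to0$, untruncated BPI-UCRL satisfies*

$$
\frac{\tau}{\beta_\delta}\to\mathcal C,\qquad \frac{n^\tau}{\beta_\delta}\to m(\mathcal C)\qquad\text{in }L^1 .
$$

The next two results concern the algorithm *with* its truncations.

**Theorem 3.** *Let $\varepsilon>0$ and $\delta\in(0,1)$.*

1. *With probability at least $1-\delta$, BPI-UCRL stops and*
$$\mathcal R_\tau+\varepsilon\tau\le500\,\beta(\tau)\,\mathcal K(\varepsilon).$$
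2. *Suppose all mean rewards are at most $1/2$. Combine any sampling rule with the stopping rule of BPI-UCRL, and let $\tau'$ be the stopping time. With probability at least $1-\delta$,*
$$\mathcal R_{\tau'}+\varepsilon\tau'\ge\frac{\beta(0)}8\big(\mathcal K(\varepsilon)-6SAH^3\big),\qquad \tau'+SAH^2\beta(0)\ge\frac{\beta(0)\mathcal K(\varepsilon)}{4\varepsilon\sqrt{SA}} .$$

We have $\beta(\tau)\le\beta(0)\log(e(1+\tau))$. Also, Proposition 1 applied to an optimal policy gives $\mathcal K(\varepsilon)\ge H^4/(4\varepsilon)$. The two bounds on $\mathcal R+\varepsilon\tau$ therefore match up to a universal constant and one logarithm once $\varepsilon\le H/(48SA)$. In the setting of part 2, they also give, with probability at least $1-2\delta$,

$$
\tau\le2000\log(e(1+\tau))\,\sqrt{SA}\,\big(\tau'+SAH^2\beta(0)\big).
$$

The factor $\sqrt{SA}$ cannot be reduced.

**Theorem 4.** *There is a universal constant $K$ with the following property. For all $S,A\ge2$ and all sufficiently small $\varepsilon$, there are MDPs $\mathcal M,\mathcal M'$ with $H=2$, mean rewards at most $1/2$, identical transitions, and $\Delta_x\le\Delta'_x\le K\Delta_x$ for all $x$. With probability tending to one as $\delta\to0$:*

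1. *on $\mathcal M$, BPI-UCRL stops within $K\log(1/\delta)/\varepsilon^2$ episodes;*
2. *on $\mathcal M'$, it needs at least $\sqrt{SA}\log(1/\delta)/(K\varepsilon^2)$ episodes;*
3. *on $\mathcal M'$, a fixed sampling rule triggers the same stopping rule within $K\log(1/\delta)/\varepsilon^2$ episodes.*

**Comparison to Tirinzoni et al. (2022).** Proposition 1 and Theorem 3 give

$$
\tau\le500\,\beta(\tau)\sum_{x\in\mathcal X}\frac{H^3}{\varepsilon(\widetilde\Delta_x+\varepsilon)} .
$$

No visitation probability appears. For triplets with $\widetilde\Delta_x\le\varepsilon$, this saves a factor $H/p_x^{\min}$ over (1). For other triplets, either bound may be smaller. The same authors showed that an instance-dependent regret bound does not convert directly into a PAC bound. Theorems 3 and 8 supply a valid link: the regret of optimism is governed by $\mathcal K(0)$, and its sample complexity is bounded through $\mathcal K(\varepsilon)/\varepsilon$.

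**The conjecture on $p^{\min}_x$.** For $S=2$, the bound (1) on $\mathcal M'$ has order $\sqrt A\log(1/\delta)/\varepsilon^2$. With maximal visitation probabilities in place of minimal ones, it would have order $\log(1/\delta)/\varepsilon^2$ (see Appendix B). By Theorem 4, the first bound is attained and the second is false.

**Why gap formulas cannot be tight.** From $\mathcal M$ to $\mathcal M'$, all value, policy and conditional return gaps grow by factors between $1$ and $K$. Visitation probabilities do not change, yet $\tau$ grows by a factor of order $\sqrt{SA}$. Any upper bound that depends on the rewards only through these gaps, and is non-increasing in them, loses this factor on $\mathcal M$.

**Tree MDPs.** If each state at each stage has at most one parent triplet, the flow passes through the allocations $n^\lambda$, and

$$
\mathcal C(\mathcal M,\varepsilon)=\frac1H\sum_{x\in\mathcal X}\Big(\frac{c_x}{g_x^{\varepsilon/2}}\Big)^2 .\tag{5}
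$$

For a bandit this is $\sum_a(\Delta_a+\varepsilon/2)^{-2}$. In general MDPs, a coordinate of $n^\lambda$ can shrink as $\lambda$ decreases. Visit counts cannot shrink, so the flow then leaves these allocations. Both facts are proved in Appendix A.4.

### 3.1 Proof of Theorem 2

The maximizer in (4) is typically not unique, because optimism tends to equalize the indices of different policies. The following lemma shows that this ambiguity does not affect the flow.

**Lemma 5 (non-expansion).** *If two positive Lipschitz curves $m,m'$ satisfy (4) on an interval, then*

$$
D(u)=\big\langle\varphi(m'(u))-\varphi(m(u)),\ m(u)-m'(u)\big\rangle
$$

*is non-increasing there. It is nonnegative, and it vanishes only if $m(u)=m'(u)$.*

*Proof.* The last sentence holds because each $\varphi_x(z)=c_x/\sqrt z$ is strictly decreasing. Put $E=\langle\varphi(m')-\varphi(m),\dot m-\dot m'\rangle$. By (4),

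$$
\langle r+\varphi(m'),\dot m-\dot m'\rangle\le0\le\langle r+\varphi(m),\dot m-\dot m'\rangle,
$$

so $E\le0$ almost everywhere. Differentiation gives

$$
\dot D=E+\sum_x\dot m_x\,\varphi_x'(m_x)(m'_x-m_x)+\sum_x\dot m'_x\,\varphi'_x(m'_x)(m_x-m'_x).
$$

By convexity, $\varphi_x'(y)(z-y)\le\varphi_x(z)-\varphi_x(y)$. Since $\dot m_x,\dot m'_x\ge0$, the two sums together are at most $E$. Hence $\dot D\le2E\le0$. ∎

Quantities like $D$ are used with Grönwall's inequality in the theory of rate-independent systems (Mielke and Theil, 2004). Here convexity of the bonus and monotonicity of the counts remove the Grönwall term. This is what lets us start from the singular point $m=0$.

The next two lemmas are proved in Appendix A. In this subsection and in Section 4, asymptotic constants may depend on $\mathcal M$.

**Lemma 6.** *Along an optimistic flow, $m_x(u)=\Omega(u)$ as $u\to0$. The width is continuous and strictly decreasing, and $H/\sqrt u\le w(u)\le O(1/\sqrt u)$.*

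**Lemma 7.** *Take a sequence of runs of the untruncated sampling rule on $\mathcal M$, with times $t\to\infty$ and numbers $\gamma\to\infty$, $\gamma=O(t)$. Assume that, uniformly in $x$ and in $2^{-H}t\le j\le t$:*

- *(a) the threshold used in $b_x^j$ is $(1+o(1))\gamma$;*
- *(b) $(|\widehat r^j_x-r_x|+\|\widehat P^j_x-P_x\|_1)\sqrt{n_x^j\vee1}=o(\sqrt\gamma)$;*
- *(c) $n_x^j\ge\bar n_x^j/2-o(\sqrt t)$.*

*Then $\min_xn_x^t=\Omega(\gamma)$, and for every $\pi$,*

$$
\overline V^{t,\pi}=V^\pi+(1+o(1))\langle p^\pi,b^t\rangle,\qquad \underline V^{t,\pi}=V^\pi-(1+o(1))\langle p^\pi,b^t\rangle.\tag{6}
$$

*Moreover, $\langle p^{\pi^{j+1}},b^j\rangle=O(\sqrt{\gamma/t})$ for some $j\in[t/2,t]$.*

**Step 1: limit points are flows.** Fix $U>0$ and let the sampling rule continue after $\tau$. Define $m^\delta(u)=\bar n^{\beta_\delta u}/\beta_\delta$, interpolating linearly, so that $\dot m^\delta\in\Omega$. Let $G_\delta$ be the event that, for all $x$ and all $j\le U\beta_\delta+1$, the left side of (b) is at most $\log\beta_\delta$ and

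$$
n_x^j\ge\bar n_x^j/2-\log\beta_\delta,\qquad |n_x^j-\bar n_x^j|\le\beta_\delta^{2/3}.
$$

Then $\mathbb P(G_\delta)\to1$. This follows from the Hoeffding and Azuma inequalities, and from Ville's inequality for the supermartingale $\exp(\bar n^j_x/2-n^j_x)$.

Take any sequence $\delta\to0$ and any runs in $G_\delta$. Along a subsequence, $m^\delta\to m$ uniformly on $[0,U]$ and $\dot m^\delta\to\dot m$ weakly, with $\dot m\in\Omega$ almost everywhere.

Fix $u_0>0$. Lemma 7 applies, with $\gamma=\beta_\delta$, to every sequence of times $t=\lfloor\beta_\delta u\rfloor$ with $u\in[u_0,U]$. Hence $m$ is positive on this interval and, uniformly on it,

$$
\overline V^{t,\pi}\to\langle p^\pi,r+\varphi(m(u))\rangle,\qquad \underline V^{t,\pi}\to\langle p^\pi,r-\varphi(m(u))\rangle.\tag{7}
$$

Since $\dot m^\delta(u)=p^{\pi^{t+1}}$ and $\pi^{t+1}$ is greedy, integrating and passing to the weak limit gives

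$$
\int_{u_0}^U\langle\dot m,r+\varphi(m)\rangle\,du\ge\int_{u_0}^U\max_{\rho\in\Omega}\langle\rho,r+\varphi(m)\rangle\,du .
$$

The integrands satisfy the reverse inequality, so (4) holds almost everywhere. As $u_0$ is arbitrary, a flow exists on $[0,U]$.

**Step 2: uniqueness.** For two flows on $[0,U]$, Lemma 6 gives $D(u)=O(\sqrt u)$ near zero. By Lemma 5, $D\equiv0$. So the flows for different $U$ fit together, and the convergence in Step 1 holds along the whole sequence. Lemma 6 also shows that $\mathcal C$ is well defined.

**Step 3: the stopping time.** Take $U>\mathcal C$. For $\pi$ maximizing $\underline V^{t,\pi}$, the first-stage bonus alone gives

$$
\overline V^t-\underline V^t\ge2\langle\widehat p^{\,t,\pi},b^t\rangle\ge2H\sqrt{\beta_\delta/(t\vee1)} .
$$

Thus the algorithm does not stop before $u_0\beta_\delta$, for a small enough $u_0>0$. By (7), its width converges uniformly on $[u_0,U]$ to the strictly decreasing function $w$. Therefore $\tau/\beta_\delta\to\mathcal C$ and $n^\tau/\beta_\delta\to m(\mathcal C)$ along every sequence of runs in $G_\delta$. This proves convergence in probability. Uniform integrability is checked in Appendix A.3. ∎

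### 3.2 Proof of Theorem 3

We use the following facts from Tirinzoni et al. (2022, Section 3.1 and Appendix A), whose proofs apply to any sampling rule. Each of the three inequalities

$$
|\widehat r^t_x-r_x|\le\sqrt{\frac{\beta^r(n_x^t)}{n_x^t}},\qquad \mathrm{KL}(\widehat P^t_x,P_x)\le\frac{\beta^p(n_x^t)}{n_x^t},\qquad n_x^t\ge\frac{\bar n_x^t}2-\ell
$$

holds for all $t,x$ with probability at least $1-\delta/3$, the first two being required only when $n_x^t\geq1$. The first two form the *confidence event*. On it, $\underline V^t\le V^\star$, and any policy $\pi$ that is greedy for $\overline Q^t$ satisfies

$$
\Delta(\pi)\le2\langle p^\pi,b^t\rangle,\qquad\overline V^t-\underline V^t\le3\langle p^\pi,b^t\rangle.\tag{8}
$$

**Upper bound.** Let $t\le T$. If $\bar n^{t-1}_x\ge4\ell$, then $n_x^{t-1}\ge\bar n_x^t/5$. Otherwise $\bar n^t_x\le5\beta(T)$. In both cases $b_x^{t-1}\le c_x\sqrt{5\beta(T)/\bar n^t_x}$. Comparing the sum with an integral, for any $\mathcal T\subset\{1,\dots,T\}$,

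$$
\sum_{t\in\mathcal T}p_x^{\pi^t}b_x^{t-1}\le c_x\Big(20\beta(T)\sum_{t\in\mathcal T}p_x^{\pi^t}\Big)^{1/2}.\tag{9}
$$

For $t\le\tau$, (8) gives $\Delta(\pi^t)+\varepsilon\le5\langle p^{\pi^t},b^{t-1}\rangle$. For finite $T\le\tau$, (9) and Proposition 1 then give

$$
L_\varepsilon(\bar n^T)\le\sqrt{500\beta(T)}\,W(\bar n^T)\le\sqrt{500\beta(T)\mathcal K(\varepsilon)L_\varepsilon(\bar n^T)} .
$$

Since $L_\varepsilon(\bar n^T)\ge\varepsilon T$ and $\beta$ grows logarithmically, $\tau$ is finite. Taking $T=\tau$ proves part 1.

**Lower bound.** We claim that, on the confidence event, every $g$ with $0\le g_x\le\min\{b^t_x,1\}/2$ satisfies

$$
\overline V^t\ge V^\pi+\langle p^\pi,g\rangle\qquad\text{for all }\pi.\tag{10}
$$

Indeed, the rewards $r+g$ lie in $[0,1]$, so their action values under $\pi$ are at most $c_x$. If $b^t_x=c_x$, then $\overline Q^t_x=c_x$. Otherwise, Pinsker's inequality and $\beta^p\ge2\beta^r$ give, for any $f$ with values in $[0,c_x-1]$,

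$$
|\widehat r^t_x-r_x+(\widehat P^t_x-P_x)f|\le\frac{\sqrt{\beta^r}+(c_x-1)\sqrt{\beta^p/2}}{\sqrt{n^t_x}}\le\frac{b^t_x}2 .
$$

Backward induction now shows that $\overline Q^t$ dominates those action values, which proves (10).

We may assume $\tau'<\infty$. Write $\beta_0=\beta(0)$ and $n=n^{\tau'}$. At the stopping time, $\overline V^{\tau'}\le V^\star+\varepsilon$. By (10),

$$
g_x=\frac{c_x}2\sqrt{\frac{\beta_0}{n_x+H^2\beta_0}}\quad\text{is $\varepsilon$-admissible, so}\quad\mathcal K(\varepsilon)\le\frac2{\sqrt{\beta_0}}\sum_xc_x\sqrt{n_x+H^2\beta_0}.\tag{11}
$$

Ville's inequality for $\exp(n_x^t-2\bar n_x^t)$ shows that $n^t_x\le2\bar n^t_x+\ell$ for all $t,x$, with probability at least $1-\delta/3$. With $L=\mathcal R_{\tau'}+\varepsilon\tau'$, (11) and Proposition 1 give

$$
\mathcal K(\varepsilon)\le\sqrt{8\mathcal K(\varepsilon)L/\beta_0}+3SAH^3\le\tfrac12\mathcal K(\varepsilon)+4L/\beta_0+3SAH^3 .
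$$

This is the first inequality.

For the second, put $\tilde\tau=\tau'+SAH^2\beta_0$ and $\sigma=H(H+1)/2$. Cauchy–Schwarz at each stage in (11) gives $\mathcal K(\varepsilon)\le2\sigma\sqrt{SA\tilde\tau/\beta_0}$. Constraint (3) for an optimal policy gives $\varepsilon\ge\frac\sigma2\sqrt{\beta_0/\tilde\tau}$. Eliminating $\sigma$ completes the proof. ∎

## 4 On the Exact Regret of Optimism

When the threshold grows with time, the equilibrium gaps describe the limit directly. Let $\rho^\star$ maximize $W$ over $\{\rho\in\Omega:\langle\Delta,\rho\rangle=0\}$. As in Proposition 1, it is unique, and it is positive on $\mathcal X\setminus\mathcal X_0$. In this section, rewards may be any $1$-sub-Gaussian variables with means in $[0,1]$.

**Theorem 8.** *On every MDP, anytime UCBVI satisfies, almost surely,*

$$
\frac{\mathcal R_T}{\log T}\to\alpha\mathcal K(0),\qquad \frac{n_x^T}{\log T}\to\alpha\Big(\frac{c_x}{g_x^0}\Big)^2\ \ (x\in\mathcal X_0),\qquad\frac{n_x^T}T\to\rho_x^\star\ \ (x\notin\mathcal X_0).
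$$

*If $\alpha>4$, then also $\mathbb E[\mathcal R_T]/\log T\to\alpha\mathcal K(0)$.*

All counts are thus asymptotically deterministic. By Anscombe's theorem, the estimation errors multiplied by $\sqrt{n_x^T}$ have the same joint Gaussian limit as under non-adaptive sampling. This extends to MDPs the inference result of Khamaru and Zhang (2024) for bandits.

The constant $\mathcal K(0)$ is also within a factor $SH^3$ of the best possible, whatever the number of actions, the gaps and the transitions. The proof is in Appendix C.

**Proposition 9.** *Suppose a sampling rule has expected regret $o(T^a)$, for all $a>0$, on every MDP with unit-variance Gaussian rewards and arbitrary real means. Then, on each such MDP,*

$$
\liminf_{T\to\infty}\frac{\mathbb E[\mathcal R_T]}{\log T}\ge\frac{2\mathcal K(0)}{SH^3}.
$$

*Proof of Theorem 8.* Lemma 7 applies almost surely with $\gamma=\gamma_t$. Condition (b) follows from the law of the iterated logarithm, and (c) from Ville's inequality. In particular, all counts diverge. Lévy's extension of the Borel–Cantelli lemma then gives $n_x^t/\bar n_x^t\to1$, and so

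$$
p_x^{\pi^{t+1}}b_x^t=(2+o(1))\,c_x\sqrt{\gamma_t}\Big(\sqrt{\bar n_x^{t+1}}-\sqrt{\bar n_x^t}\Big).\tag{12}
$$

Write $\mathcal K=\mathcal K(0)$ and $Y_t=W_0(\bar n^t)$. If $\mathcal X_0$ is empty, the regret is zero and only Step 3 is needed.

**Step 1: optimism explores enough.** Take $j\in[t/2,t]$ from Lemma 7. Then $\overline V^j\le V^\star+o(1)$ and $b^t\le(1+o(1))b^j$. By (6) at time $j$,

$$
\langle p^\pi,b^t\rangle\le\Delta(\pi)+o(1)\qquad\text{for all }\pi .
$$

Hence $b^t_x\to0$ outside $\mathcal X_0$. Since positive policy gaps are bounded away from zero, a multiple $(1-o(1))b^t$, restricted to $\mathcal X_0$, is $0$-admissible. The definition of $\mathcal K$ gives

$$
Y_t\ge(1-o(1))\,\mathcal K\sqrt{\gamma_t}.\tag{13}
$$

**Step 2: it explores no more than that.** By (6), $\Delta(\pi^{t+1})\le(1+o(1))\langle p^{\pi^{t+1}},b^t\rangle$. When the gap is positive, the vanishing bonuses outside $\mathcal X_0$ can be absorbed into the left side. So, by (12),

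$$
\Delta(\pi^{t+1})\le(2+o(1))\sqrt{\gamma_t}\,(Y_{t+1}-Y_t).
$$

Summation by parts, (13), and $Y_T^2\le\mathcal K\mathcal R_T$ give

$$
\begin{aligned}
2\sum_{t<T}\sqrt{\gamma_t}(Y_{t+1}-Y_t)&=2\sqrt{\gamma_T}\,Y_T-2\sum_{t=1}^TY_t\big(\sqrt{\gamma_t}-\sqrt{\gamma_{t-1}}\big)\\
&\le2\sqrt{\gamma_T\mathcal K\mathcal R_T}-(1-o(1))\mathcal K\gamma_T .
\end{aligned}
$$

Thus $\mathcal R_T/\gamma_T$ is bounded, and each of its limit points $y$ satisfies $y\le2\sqrt{\mathcal Ky}-\mathcal K$. This reads $(\sqrt y-\sqrt{\mathcal K})^2\le0$, so $y=\mathcal K$.

Together with (13), this makes $\bar n^T/\gamma_T$ a maximizing sequence for $2W_0-L_0$. By Proposition 1, it converges to $n^0$ on $\mathcal X_0$.

**Step 3: the optimal triplets.** Put $Z_t=W(\bar n^t)$. Compare the greedy policy with the optimal mixture $\rho^\star$ in (6), and apply Cauchy–Schwarz:

$$
\langle p^{\pi^{t+1}},\varphi(\bar n^t)\rangle\ge(1-o(1))\langle\rho^\star,\varphi(\bar n^t)\rangle\ge(1-o(1))\frac{W(\rho^\star)^2}{Z_t}.
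$$

By (12), $Z_{t+1}^2-Z_t^2\ge(1-o(1))W(\rho^\star)^2$. So every limit point $\rho$ of $\bar n^T/T$ has $W(\rho)\ge W(\rho^\star)$. It also has $\langle\Delta,\rho\rangle=0$, and therefore equals $\rho^\star$.

Convergence in expectation follows from Appendix A.3. ∎

## 5 Discussion

We determined the leading-order sample complexity and regret of Hoeffding-type optimism on every tabular MDP. The results also explain why optimism suits regret better than identification. It builds a confidence certificate at nearly minimal cost when an episode of policy $\pi$ is priced at $\Delta(\pi)+\varepsilon$. Identification prices all episodes equally, and the worst-case effect of this mismatch is a factor of order $\sqrt{SA}$.

The analysis has limits. The exact constants concern untruncated bonuses and come without a convergence rate. For the truncated algorithm, we have Theorems 3 and 4 instead. Those theorems compare sampling rules under one stopping rule, so they do not characterize the best possible PAC algorithm. Finally, Lemma 5 holds for any smooth, convex and strictly decreasing bonus that depends only on the count. Bernstein bonuses also depend on the optimistic values, and we do not know whether their flow is unique.

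## Appendix A. Remaining Proofs for Sections 3 and 4

Let $q$ be the smallest positive value of $p_x^\pi$ over all $\pi$ and $x$. Observed transitions have positive probability, so $\widehat p_x^{\,t,\pi}>0$ implies $p_x^\pi\ge q$. In particular, $\widehat p^{\,t,\pi}\le p^\pi/q$.

### A.1 Proof of Lemma 6

Write $w=\lambda+\nu$, where

$$
\lambda(u)=\max_\pi\langle p^\pi,\varphi(m(u))-\Delta\rangle,\qquad\nu(u)=\min_\pi\langle p^\pi,\varphi(m(u))+\Delta\rangle .
$$

Both functions are continuous and non-increasing. Evaluating them at an optimal policy gives $0\le\nu\le\lambda$ and $\lambda(u)\ge H/\sqrt u$.

By (4), $F(u)=2W(m(u))-\langle\Delta,m(u)\rangle$ has derivative $\lambda(u)$ almost everywhere. Hence $u\lambda(u)\le F(u)=O(\sqrt u)$, which bounds $w$. It also gives $q/\sqrt{m_x(u)}\le H+O(1/\sqrt u)$, so $m_x(u)=\Omega(u)$ near zero.

For $u<u'$, strict concavity of $W$ gives

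$$
(u'-u)\lambda(u')\le F(u')-F(u)<\langle\varphi(m(u))-\Delta,\ m(u')-m(u)\rangle\le(u'-u)\lambda(u).
$$

So $\lambda$, and hence $w$, is strictly decreasing. The argument applies equally to a flow on a bounded interval. ∎

### A.2 Proof of Lemma 7

Let $j$ range over $[2^{-H}t,t]$. By (a) and (b), $e_x^{j,\pi}=o(b_x^j)$. By (2), the expansions (6) therefore hold at time $j$ with $\widehat p^{\,j,\pi}$ in place of $p^\pi$.

Let $1\le\xi=o(\sqrt t)$ bound the error term in (c). The episodes with $\bar n^j_x\le4\xi$ contribute at most $4\xi+1$ to $\sum_jp_x^{\pi^{j+1}}/\sqrt{n_x^j\vee1}$. In the other episodes $n^j_x\ge\bar n^j_x/4$, so they contribute $O(\sqrt t)$. Hence

$$
\sum_j\langle p^{\pi^{j+1}},b^j\rangle=O(\sqrt{\gamma t}).
$$

For each $h\le H$, the window $[2^{h-1-H}t,2^{h-H}t)$ thus contains a time $j_h$ whose summand is $O(\sqrt{\gamma/t})$. The case $h=H$ is the last claim of the lemma. Since $\widehat p\le p/q$ and $\gamma=O(t)$, we also get $\overline V^{j_h}=O(1)$. It follows that $\max_\pi\langle\widehat p^{\,j_h,\pi},b^{j_h}\rangle=O(1)$.

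We show by induction on $h$ that every $x\in\mathcal X$ at stage $h$ has $n_x^{j_h}=\Omega(\gamma)$. If this holds for the earlier stages, then (b) makes their empirical transitions converge at time $j_h$. Some policy therefore has $\widehat p_x^{\,j_h,\pi}\ge q/2$. So $b_x^{j_h}=O(1)$, as required.

At time $t$, all empirical transitions consequently converge to the true ones, and their supports lie within the true supports. Thus $\widehat p_x^{\,t,\pi}=(1+o(1))p_x^\pi$ for all $\pi,x$, which proves (6). ∎

### A.3 Uniform integrability

We use a simple form of the target trick of Tirinzoni et al. (2022). Consider the episodes whose policy can visit a triplet with current count at most $N$. Each visits such a triplet with conditional probability at least $q$. Their number is therefore dominated by a sum of $SAH(N+1)$ geometric variables, and its $L^2$ norm is $O(N)$.

*Theorem 2.* Before stopping, $\varepsilon<2\langle\widehat p^{\,t,\pi^{t+1}},b^t\rangle$. So $\pi^{t+1}$ can visit a triplet with bonus above $\varepsilon/(2H)$, whose count is $O(\log(1/\delta))$. Hence $\tau/\beta_\delta$ is bounded in $L^2$, and so is $n^\tau/\beta_\delta$.

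*Theorem 8.* Call $t$ bad if $|e_x^{t,\pi}|>b^t_x$ for some $\pi,x$. For a fixed positive count, $e_x^{t,\pi}$ is an average of independent centered $c_x$-sub-Gaussian variables. A union bound shows that $t$ is bad with probability $O(t^{1-\alpha/2})$, which is summable for $\alpha>4$.

At other times, (2) gives $\Delta(\pi^{t+1})\le2\langle\widehat p^{\,t,\pi^{t+1}},b^t\rangle$. A sub-optimal policy played by time $T$ can then visit a triplet with count $O(\log T)$. Thus $\mathcal R_T/\log T$ is at most a fixed integrable variable plus a term bounded in $L^2$. ∎

### A.4 Trees and non-monotone equilibria

In a tree MDP, we construct the following for each reachable state $s$ at stage $h$, by backward induction:

- an allocation on the subtree of $s$ with inflow $N$, continuous and non-decreasing in $N$;
- a decreasing bijection $v_{h,s}$ of $(0,\infty)$ such that, under every policy started at $s$, the expected sum of $c_x/\sqrt{n_x}-\Delta_x$ equals $v_{h,s}(N)$.

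Set $v_{H+1,\cdot}=0$. For $x=(s,a,h)$, the function

$$
f_a(z)=c_x/\sqrt z-\Delta_x+\sum_{s':P_x(s')>0}P_x(s')\,v_{h+1,s'}(P_x(s')z)
$$

is a decreasing bijection from $(0,\infty)$ onto $(-\Delta_x,\infty)$. Some action has zero gap, so $v\mapsto\sum_af_a^{-1}(v)$ is a decreasing bijection of $(0,\infty)$. Let $v_{h,s}$ be its inverse, and assign $f_a^{-1}(v_{h,s}(N))$ to action $a$.

At the root, this gives a non-decreasing curve of allocations, parametrized by mass, along which all policies tie in (4). It is therefore the optimistic flow. When the root value is $\lambda$, the vector $\varphi(m)$ satisfies (3) with equality. Hence $\sum_xc_x^2/\varphi(m)_x=2W(m)-L_\lambda(m)$, and Proposition 1 gives $m=n^\lambda$. The same equalities give $w=2\lambda$. So $\mathcal C=|n^{\varepsilon/2}|$, which is (5).

For an example outside trees, take $H=A=2$ with all second-stage means equal. The second initial action has gap $1$ and leads uniformly to eight states. The first leads uniformly to these states with probability $p$, and otherwise to a ninth state. Let $z,z'$ be the equilibrium counts of the first and second initial actions. By symmetry and Proposition 1,

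$$
\frac2{\sqrt{z'}}+\frac4{\sqrt{z'+pz}}=1+\lambda,\qquad\frac4{\lambda^2}\le z\le\frac{\mathcal K(\lambda)}\lambda .
$$

Since $\mathcal K(1)$ is bounded uniformly in $p$, at $\lambda=1$ we have $z'\to9$ as $p\to0$. For any fixed $p>0$, however, $z'\to4$ as $\lambda\to0$. ∎

## Appendix B. Proof of Theorem 4

Put $k=S-1$, $p=(kA)^{-1/2}$ and $d=\varepsilon/(100p)$. The second stage has one *common* state and $k$ *rare* states. Rewards are Bernoulli, and action $1$ has mean $1/2$ everywhere.

- At the initial state, action $1$ leads to a uniform rare state with probability $p$, and otherwise to the common state.
- The other initial actions are *shortcuts*. They have mean $1/2-\eta$ and lead to a uniform rare state.
- At the second stage, actions other than $1$ have mean $0$ in the common state and mean $1/2-d$ in rare states.

Take $\eta=d$ for $\mathcal M$ and $\eta=K_0d$ for $\mathcal M'$, where $K_0$ is a large universal constant. Assume $\varepsilon$ is small enough in terms of $S$ and $A$. In particular, $\eta\le1/8$.

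We work on the events of Section 3.2 and write $\beta=\beta_\delta$. By Theorem 3, $\beta(\tau)\sim\beta(0)\sim\beta$ as $\delta\to0$. The symbol $\lesssim$ hides universal constants.

Call a policy *regular* if it plays action $1$ at the initial and common states. Every other policy has gap at least $\eta$. By (8), (9) and Cauchy–Schwarz, the number $M$ of irregular episodes satisfies $\eta M\lesssim\sqrt{\beta SAM}$. Hence

$$
M\lesssim\frac{\beta}{(p\eta)^2}.\tag{14}
$$

**Part 1.** If $p>1/24$, then $SA$ is bounded by a constant and Theorem 3 suffices. Assume $p\le1/24$.

In a regular episode before stopping, write the expected bonus as $B=B_0+pu$. Here $B_0$ comes from the initial and common states, and $u$ is the average bonus of the actions chosen at rare states. By (8), $B>\varepsilon/3$.

Suppose $B_0\le\varepsilon/6$. Then $pu>\varepsilon/6$ and $B\le2pu$. Replace the initial action by a shortcut, and apply (10) with $g=b^t/2$ at rare states and $g=0$ elsewhere. With (8), this gives

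$$
u/2-2d\le\overline V^t-V^\star\le3B\le u/4 .
$$

So $pu\le8pd<\varepsilon/6$, a contradiction.

Every regular episode therefore has $B_0>\varepsilon/6$. Applying (9) to the two triplets in $B_0$ shows that the number of these episodes is $\lesssim\beta/\varepsilon^2$. Adding (14) proves part 1.

**Part 2.** For each action $a$, the regular policy that plays $a$ in all rare states has gap at most $\varepsilon$. Apply the admissibility in (11) to these policies and average over $a$. If $N$ is the number of visits to rare states by time $\tau$, Jensen's inequality gives

$$
\frac p2\sqrt{\frac{\beta(0)}{p^2N+4\beta(0)}}\le2\varepsilon,\qquad\text{so}\qquad N\ge\frac{\beta(0)}{16\varepsilon^2}-4kA\beta(0).
$$

On the other hand, $N\le2(p\tau+M)+kA\ell$, and (14) gives $M\lesssim\beta/(K_0\varepsilon)^2$. For large $K_0$ and small $\varepsilon$, we conclude that $\tau\gtrsim\beta/(p\varepsilon^2)\gtrsim\sqrt{SA}\,\beta/\varepsilon^2$.

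**Part 3.** In each episode, play the optimal policy or a uniformly random deterministic policy, with equal probability. Let $t=\lceil K_1\beta/\varepsilon^2\rceil$ for a large universal $K_1$. With probability tending to one, every count at time $t$ is at least half its mean. Put $\zeta=\varepsilon/\sqrt{K_1}$. The bonuses are then:

- $\lesssim\zeta$ for action $1$ at the initial and common states;
- $\lesssim\zeta/p$ for shortcuts and at rare states;
- $\lesssim A\zeta$ for the remaining triplets.

The first inequality of (8) forces the greedy policy to be regular. Its expected bonus is then $\lesssim\zeta$. By the second inequality, the stopping rule has triggered by time $t$. ∎

**The bound (1) for $S=2$.** Here $p=A^{-1/2}$. The triplets at the rare state have minimal visitation probability $p$ and maximal visitation probability $1$. One has conditional return gap $0$, and the other $A-1$ have conditional return gap $d$. Their contribution to (1) is therefore $\Theta(\log(1/\delta)/(p\varepsilon^2))$. With maximal probabilities, it is $\Theta(\log(1/\delta)/\varepsilon^2)$. All other triplets together contribute $\lesssim\log(1/\delta)/\varepsilon^2$.

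## Appendix C. Proof of Proposition 9

We use the change of measure of Lai and Robbins (1985). Assume the limit inferior is finite, and take a subsequence attaining it. As in Proposition 1, bounded $L_0$ implies bounded coordinates on $\mathcal X_0$. So we may assume that $\mathbb E[n^T]/\log T$ converges on $\mathcal X_0$ to the restriction of an allocation $n$. The limit inferior then equals $L_0(n)$. All sums below are over $\mathcal X_0$.

Fix a sub-optimal $\pi$. Add to the mean rewards a vector $\theta$ supported on $\mathcal X_0$, with $\langle p^\pi,\theta\rangle>\Delta(\pi)$. Every previously optimal policy is now sub-optimal.

Consider the event that more than $T/2$ episodes use a policy that is sub-optimal in the original MDP. For every $a>0$, it has probability $o(T^{a-1})$ in the original MDP, and its complement has probability $o(T^{a-1})$ in the new one. The Kullback–Leibler divergence between the two laws of the observations is $\frac12\sum_x\mathbb E[n^T_x]\theta_x^2$. The Bretagnolle–Huber inequality therefore gives $\frac12\sum_xn_x\theta_x^2\ge1$.

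Taking $\theta$ supported on one triplet shows that $n_x>0$ on $\mathcal X_0$. Taking $\theta_x$ proportional to $p_x^\pi/n_x$ gives $\sum_x(p_x^\pi)^2/n_x\le\Delta(\pi)^2/2$. A deterministic policy visits at most $S$ triplets per stage. With $\Gamma=SH^3/2$, Cauchy–Schwarz thus gives

$$
\sum_xp_x^\pi\frac{c_x}{\sqrt{\Gamma n_x}}\le\Delta(\pi).
$$

So $g_x=c_x/\sqrt{\Gamma n_x}$ is $0$-admissible, and

$$
\mathcal K(0)\le\sum_x\frac{c_x^2}{g_x}=\Gamma\sum_xn_xg_x\le\Gamma L_0(n).\qquad∎
$$
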